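# Convergence of the Entire Sequence of EM Posteriors for Analytic Models on Compact Subanalytic Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Meyer's theorem on monotonic algorithms leaves two possibilities: the iterates converge, or they accumulate on a continuum of fixed-points. We exclude the second for the EM algorithm when the complete-data density is analytic in the parameter, with an integrable bound, and the parameter set is compact and subanalytic. Under these two assumptions, from any start of positive likelihood, the posterior distributions have finite Hellinger length and converge at a power rate. The parameters converge as soon as one accumulation point is a fixed-point in Meyer's strict sense. The densities may vanish and the limit may lie on the boundary. No concavity, nonsingular information matrix, or isolation of stationary points is assumed. A Gaussian example shows that EM can spiral when analyticity of the density is lost in the limit.

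## 1. Introduction

This paper removes the finiteness hypothesis from the convergence theory of Meyer [17] for one of the most widely used monotonic algorithms, the EM algorithm of Dempster, Laird and Rubin [9]. Meyer proved convergence of the whole sequence when each level of the objective contains finitely many fixed-points, and gave a spiral showing that his other hypotheses do not suffice. The standard theorems on EM iterates, due to Wu [22] and Vaida [20], make a similar discreteness assumption. It fails for overfitted mixtures and many latent class models. In such models the limit is also often on the boundary [12], where the function maximized by EM has logarithmic singularities.

We prove that the posteriors converge for every analytic model on a compact subanalytic set (Theorem 3.4). The main step is an estimate showing that the singularities are harmless after averaging along a short segment. The EM step can then be compared with a gradient step in suitable coordinates, even though it need not resemble one. Meyer's definition of a fixed-point is what turns convergence of the posteriors into convergence of the parameters.

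We also obtain a point-of-attraction theorem for non-isolated maxima and extensions to partial maximization steps. The Baum–Eagon iteration and normal mixtures serve as examples.

## 2. A Class of EM Algorithms

The problem is

$$\text{maximize } L(\theta)=\int_Z p(z,\theta)\,d\nu(z)\quad\text{subject to }\theta\in G, \tag{ML}$$

where $(Z,\nu)$ is a $\sigma$-finite measure space and $p_\theta=p(\cdot,\theta)$ is measurable and nonnegative for $\theta\in G$. In statistics, $p$ is the joint density of the missing data $z$ and the fixed observed data. Then $L$ is the likelihood and $p_\theta/L(\theta)$ is the *posterior*.

We call the model *analytic* if

(2.1) $G$ is a non-empty compact subanalytic subset of $\mathbb R^n$, and

(2.2) there are an open set $U\subset\mathbb C^n$ containing $G$ and an integrable function $m$ such that each $p(z,\cdot)$ extends holomorphically to $U$, with $|p(z,\theta)|\le m(z)$ there.

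These conditions are assumed in Sections 2–4. Condition (2.1) holds for every compact semialgebraic set, so simplex, rank and sparsity constraints are allowed. Condition (2.2) makes $L$ analytic. It holds in the following cases.

- $Z$ is finite and each $p(z,\cdot)$ is analytic near $G$. Continuous subanalytic functions reduce to this case by adding their values to $\theta$ as new coordinates.
- $p=\exp(\eta(\theta)\cdot T(z)-A(\theta))$, where $\eta$ and $A$ are analytic and $\eta(G)$ is interior to the set on which $\int e^{\eta\cdot T}d\nu<\infty$. A multiple of a finite sum of exponentials serves as $m$.
- $p$ is a product of such models over independent observations, or a finite mixture of them. The weights may vanish.

Define the *gain* of $\theta'$ over $\theta$ by

$$\Gamma(\theta',\theta)=\int_{\{p_\theta>0\}}p_\theta\log\frac{p_{\theta'}}{p_\theta}\,d\nu\ \in[-\infty,\infty).$$

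In the notation of [9] this is $L(\theta)[Q(\theta'|\theta)-Q(\theta|\theta)]$. Put $\kappa(a,b)=a\log(a/b)-a+b$, with $\kappa(0,b)=b$ and $\kappa(a,0)=\infty$ for $a>0$. Then

$$\Gamma(\theta',\theta)=L(\theta')-L(\theta)-\int\kappa(p_\theta,p_{\theta'})\,d\nu. \tag{2.3}$$

The inequality $\log x\le x-1$ gives

$$(\sqrt a-\sqrt b)^2\le\kappa(a,b)\le (a-b)^2/b, \tag{2.4}$$

the upper bound being for $b>0$. In terms of the Hellinger distance $d(\theta,\theta')=\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|_{L^2(\nu)}$, it follows that

$$L(\theta')-L(\theta)\ \ge\ \Gamma(\theta',\theta)+d(\theta,\theta')^2. \tag{2.5}$$

By dominated convergence, $d$ is a continuous pseudometric on $G$.

A step with $\Gamma(\theta',\theta)\ge0$ is a *generalized EM step*. Fix $\rho\in(0,1]$ and $r\in(0,\infty]$, and define the point-to-set mapping

$$S(\theta)=\Big\{\theta'\in G:\ \Gamma(\theta',\theta)\ge\rho\max_{\xi\in G,\ \|\xi-\theta\|\le r}\Gamma(\xi,\theta)\Big\}.$$

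The maximum is nonnegative, and it is attained by (2.3) and Fatou's lemma. The algorithm corresponding to $S$ chooses any $\theta_{k+1}\in S(\theta_k)$. It is the EM algorithm when $\rho=1$ and $r=\infty$. Other values allow inexact or local maximization. We write $L_k=L(\theta_k)$ and $L_\infty=\lim L_k$.

Following [17], $\theta$ is a *fixed-point* if $S(\theta)=\{\theta\}$. The mapping is *strictly monotonic* at $\theta$ if either $\theta$ is a fixed-point or $L>L(\theta)$ on $S(\theta)$. It is *upper semi-continuous* (u.s.c.) at $\theta$ if $\xi_j\to\theta$, $\xi_j'\to\theta'$ and $\xi_j'\in S(\xi_j)$ imply $\theta'\in S(\theta)$. A mapping with both properties on a compact set is a *CUM mapping*. We assume these properties only where stated.

## 3. Convergence Theorems

Two classical results will be used. Both are proved in [4].

*Hironaka's uniformization theorem.* Every compact subanalytic set is the image of a compact real analytic manifold without boundary under a real analytic map.

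*Łojasiewicz's inequality.* If $\lambda$ is real analytic near $x_0$, there are $c>0$ and $\gamma\in(0,1)$ such that $\|\nabla\lambda(x)\|\ge c|\lambda(x)-\lambda(x_0)|^\gamma$ near $x_0$.

Below, $c$ and $C$ denote positive constants that may change from line to line. We begin with an estimate in one variable. Its first part is Glaeser's inequality [10]. The second says that $\kappa(f(0),f(t))$, although infinite at the zeros of $f$ when $f(0)>0$, is quadratically small on average.

**Lemma 3.1.** Let $f$ be holomorphic on $|t|<R$, with $|f|\le m$ there and $f\ge0$ on $(-R,R)$. Then

$$f'(0)^2\le16\,m f(0)/R^2, \tag{3.1}$$

and there is an absolute constant $C_0$ such that

$$\frac1h\int_0^h\kappa(f(0),f(t))\,dt\le C_0\,\frac{m h^2}{R^2}\qquad(0<h\le R/8). \tag{3.2}$$

*Proof:* By scaling we may take $m=R=1$. Put $a=f(0)$. Cauchy's estimates give $|f'(0)|\le1$, and $|f''|\le8$ on $|t|\le\frac12$. Thus $a+f'(0)t+4t^2\ge0$ for real $|t|\le\frac12$. Taking $t=-f'(0)/8$ proves (3.1). Consequently

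$$|f(t)-a|\le4\sqrt a\,|t|+4|t|^2\qquad(t\in\mathbb C,\ |t|\le\tfrac12). \tag{3.3}$$

Suppose first that $\sqrt a\ge16h$. On $[0,h]$ we have $|f-a|\le5\sqrt a\,h<a/2$, so (2.4) gives $\kappa(a,f)\le50h^2$.

Now suppose that $\sqrt a<16h$. By (3.3), $|f|\le M:=(24h)^2$ on the disc $|t|\le4h$. If $a=0$, then $\kappa(a,f)=f\le M$ and we are done. Otherwise let $F(s)=f(hs)/M$. We claim that

$$\int_0^1\log\frac1{|F(s)|}\,ds\le5\log\frac1{|F(0)|}. \tag{3.4}$$

This is an estimate of Cartan's type. By the Poisson–Jensen formula, $-\log|F|$ on $|s|<4$ is the sum of a nonnegative harmonic function and of the Green functions

$$g_\zeta(s)=\log\frac{|16-\bar\zeta s|}{4|s-\zeta|},$$

where $\zeta$ runs over the zeros of $F$ in that disc. We treat the terms separately.

The harmonic term and the terms with $|\zeta|\ge2$ are nonnegative and harmonic on $|s|<2$. By Harnack's inequality, each is bounded on $[0,1]$ by three times its value at $0$. If $|\zeta|<2$, then $g_\zeta(0)\ge\log2$, while

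$$\int_0^1g_\zeta\,ds\le\int_0^1\log\frac5{|s-\operatorname{Re}\zeta|}\,ds\le1+\log10<5\log2.$$

This proves (3.4). Since $\kappa(a,f)\le a\log(M/f)+M$, the average in (3.2) is at most $5a\log(M/a)+M\le3M$. ∎

To apply the lemma we need segments along which $p$ stays nonnegative in both directions, even at boundary points of $G$. A *patch* will be a real analytic map $\psi:(-2,2)^l\to\mathbb R^n$ with values in $G$. It need not be one-to-one. We write $B=[-1,1]^l$ and $\lambda=L\circ\psi$.

By the uniformization theorem, finitely many sets $\psi(B)$ cover $G$. On a simplex, patches are supplied by the familiar square-root coordinates associated with the metric of Shahshahani [18].

**Lemma 3.2.** For each patch there are $c,C>0$ with the following properties. If $x\in B$ and $e$ is a unit vector with $\nabla\lambda(x)\cdot e\ge0$, then some $t\in[0,1)$ satisfies $\|\psi(x+te)-\psi(x)\|\le r$ and

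$$\Gamma(\psi(x+te),\psi(x))\ge c\,(\nabla\lambda(x)\cdot e)^2. \tag{3.5}$$

Moreover, for all $z\in Z$ and $x\in B$,

$$\|\nabla_x\,p(z,\psi(x))\|^2\le C\,m(z)\,p(z,\psi(x)). \tag{3.6}$$

*Proof:* The map $\psi$ extends holomorphically to a complex neighborhood of $B$, with values in $U$. Hence there is $R\in(0,1)$, independent of $z$, $x$ and $e$, such that $f(t)=p(z,\psi(x+te))$ satisfies the hypotheses of Lemma 3.1 with bound $m(z)$. This gives (3.6).

Put $g=\nabla\lambda(x)\cdot e$. If $g=0$, take $t=0$. Otherwise average (2.3) over $t\in[0,h]$, where $h\le R/8$. Taylor's theorem for $\lambda$, Tonelli's theorem and (3.2) yield

$$\frac1h\int_0^h\Gamma(\psi(x+te),\psi(x))\,dt\ \ge\ \frac{gh}2-C_1h^2,$$

with $C_1$ independent of $x$ and $e$.

Take $h=\varepsilon g$. Since $g$ is bounded, a fixed $\varepsilon\le1/(4C_1)$ can be chosen so that $h\le R/8$ and the distance requirement holds throughout $[0,h]$. The average is then at least $\varepsilon g^2/4$, and so is the integrand at some $t$. ∎

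The next lemma is the summation argument usually associated with Łojasiewicz's inequality [1], [2]. We state it in a form that will also serve in Section 4.

**Lemma 3.3.** Let $V\subset\mathbb R$ be finite and non-empty, let $\gamma\in(\frac12,1)$, $c_0>0$ and $N\ge1$, and put $\beta=1-\gamma$. Let $\{\theta_k\}$ be generated by generalized EM steps. Suppose that for each $i$ there is an index $k$ with $i\le k\le i+N$ and

$$L_{i+N}-L_i\ge c_0\operatorname{dist}(L_k,V)^{2\gamma}. \tag{3.7}$$

Then $L_\infty\in V$ and $L_\infty-L_k=O(k^{-1/(1-2\beta)})$. Furthermore, with $C$ independent of the sequence,

$$\sum_{k=i}^{j-1}d(\theta_k,\theta_{k+1})\le C(L_j-L_i)^\beta\qquad(i<j).$$

*Proof:* Let $D=L_{i+N}-L_i$. Since $L$ is bounded and $2\gamma>1$, condition (3.7) gives

$$\operatorname{dist}(s,V)\le(D/c_0)^{1/(2\gamma)}+D\le CD^{1/(2\gamma)}\qquad(L_i\le s\le L_{i+N}). \tag{3.8}$$

By (2.5), the Cauchy–Schwarz inequality and (3.8),

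$$\sum_{k=i}^{i+N-1}d(\theta_k,\theta_{k+1})\le\sqrt{ND}\le C\int_{L_i}^{L_{i+N}}\operatorname{dist}(s,V)^{-\gamma}\,ds.$$

The integral of $\operatorname{dist}(s,V)^{-\gamma}$ over an interval of length $\ell$ is at most $C\ell^{\beta}$. Add the estimates for consecutive groups of $N$ steps. A final incomplete group contributes at most $\sqrt{N(L_j-L_i)}\le C(L_j-L_i)^\beta$. This proves the length bound.

As $i\to\infty$ we have $D\to0$, so (3.8) shows that $L_\infty\in V$. For large $i$ the gap $g_i=L_\infty-L_i$ equals $\operatorname{dist}(L_i,V)$. Thus (3.8) gives $g_i-g_{i+N}\ge c\,g_i^{2\gamma}$. Unless $g_{i+N}=0$, convexity of $g\mapsto g^{1-2\gamma}$ yields

$$g_{i+N}^{1-2\gamma}-g_i^{1-2\gamma}\ge c(2\gamma-1).$$

Summation proves the rate. ∎

**Theorem 3.4.** For every analytic model and every choice of $\rho$ and $r$ there are $C>0$ and $\beta\in(0,\frac12)$ such that each sequence generated by the algorithm corresponding to $S$ has the following properties:

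(3.9) $\displaystyle\sum_{k=i}^{j-1}d(\theta_k,\theta_{k+1})\le C(L_j-L_i)^\beta$ for all $i<j$;

(3.10) all accumulation points $\theta^*$ have the same density $p_{\theta^*}$, up to null sets, and $p_{\theta_k}\to p_{\theta^*}$ in $L^1(\nu)$;

(3.11) $L_\infty-L_k=O(k^{-1/(1-2\beta)})$ and $d(\theta_k,\theta^*)=O(k^{-\beta/(1-2\beta)})$;

(3.12) $L_\infty$ belongs to a finite set independent of the sequence, and $\nabla L(\theta^*)=0$ at every accumulation point interior to $G$.

If $L_0>0$, the posteriors also have finite Hellinger length and converge in that distance at the rate given for $d$ in (3.11).

*Proof:* Choose finitely many patches whose sets $\psi(B)$ cover $G$. Cover each $B$ by finitely many neighborhoods on which Łojasiewicz's inequality holds for $\lambda$. We obtain a finite set $V$ and an exponent $\gamma\in(\frac12,1)$ such that, in every patch,

$$\|\nabla\lambda(x)\|\ge c\operatorname{dist}(\lambda(x),V)^\gamma\qquad(x\in B). \tag{3.13}$$

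For each $k$ write $\theta_k=\psi(x)$ with $x\in B$, in any of the patches. No relation between the choices for different $k$ is needed. Apply Lemma 3.2 with $e$ in the direction of $\nabla\lambda(x)$. By (2.5) and the definition of $S$,

$$L_{k+1}-L_k\ge\Gamma(\theta_{k+1},\theta_k)\ge\rho c\,\|\nabla\lambda(x)\|^2. \tag{3.14}$$

Together with (3.13), this is (3.7) with $N=1$. Lemma 3.3 gives (3.9) and the assertions about $L_k$ and $L_\infty$.

If $\theta^*$ is any accumulation point, the triangle inequality and the continuity of $d$ give $d(\theta_k,\theta^*)\le C(L_\infty-L_k)^\beta$. This completes (3.11). It also proves (3.10), because

$$\|p_\theta-p_{\theta'}\|_1\le2\|m\|_1^{1/2}\,d(\theta,\theta').$$

If $\theta^*$ is interior to $G$, apply (3.14) to an affine patch onto a small cube centered at $\theta^*$. Letting $k\to\infty$ along a subsequence gives $\nabla L(\theta^*)=0$.

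Finally, the square root of the posterior is the unit vector $\sqrt{p_\theta}/\|\sqrt{p_\theta}\|_2$. On $\{L\ge L_0\}$, the Hellinger distance between posteriors is therefore at most $2d/\sqrt{L_0}$. ∎

The theorem should be compared with three groups of earlier results.

Boyles [6] and Wu [22] showed that the convergence argument of [9] was not valid. Convergence of the parameters is recovered in [22] and [20] when the relevant stationary points are isolated. Tseng [19] and Chrétien and Hero [7] study accumulation points through the proximal form (2.3). Kunstner, Kumar and Schmidt [13] bound a measure of stationarity for exponential families.

Convergence without isolation, boundary limits included, is known under special structure. Csiszár and Tusnády [8] and Vardi, Shepp and Kaufman [21] prove it for convex problems. Losert and Akin [16] prove it for quadratic forms on a simplex.

The Łojasiewicz method [1], [2] has been applied to majorization and difference-of-convex algorithms in [5], [11] and [14]. These applications use strong convexity or Lipschitz gradients to compare the gradient, the step and the progress in one norm, and they cover sufficiently regular instances of EM. Such assumptions can fail where $p$ vanishes or the information matrix is singular. In Theorem 3.4 the gradient is measured in a patch and the step in $L^2(\nu)$. The two are never compared with each other.

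We now pass from densities to parameters. The next result corresponds to Corollaries 3.2 and 3.3 of [17], with their finiteness and isolation hypotheses removed.

**Corollary 3.5.** In the setting of Theorem 3.4, if one accumulation point $\theta^*$ is a fixed-point of $S$, then $\theta_k\to\theta^*$. In particular, if $S$ is a CUM mapping on $\{\theta\in G:L(\theta)\ge L_0\}$, the sequence converges to a fixed-point.

*Proof:* Let $\bar\theta$ be any accumulation point. By (3.10), $p_{\bar\theta}=p_{\theta^*}$ almost everywhere. Hence $\Gamma(\bar\theta,\theta^*)=\Gamma(\theta^*,\theta^*)$, and so $\bar\theta\in S(\theta^*)=\{\theta^*\}$.

For the second assertion we recall Meyer's argument. Take a subsequence with $\theta_{k_j}\to\theta^*$ and $\theta_{k_j+1}\to\theta'$. Then $L(\theta')=L(\theta^*)$. If $S$ is u.s.c. at $\theta^*$, then $\theta'\in S(\theta^*)$. Strict monotonicity at $\theta^*$ now forces $\theta^*$ to be a fixed-point. ∎

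The weaker condition $\theta^*\in S(\theta^*)$ would not suffice, since a coordinate on which $p$ does not depend could then oscillate freely.

### Example

Let $G$ be a product of probability simplices, whose points have *rows* $x_a=(x_{aj})_j$. Let $P$ be a polynomial with nonnegative coefficients in which every variable occurs. The iteration of Baum and Eagon [3] is

$$x_{aj}^+=\frac{n_{aj}(x)}{n_a(x)},\qquad n_{aj}=x_{aj}\frac{\partial P}{\partial x_{aj}},\qquad n_a=\sum_jn_{aj}. \tag{3.15}$$

It includes the Baum–Welch algorithm and EM for latent class models and discrete Bayesian networks.

**Corollary 3.6.** Let (3.15) start at a point of $G$ with positive coordinates.

(a) Every monomial of $P$ converges along the sequence. Hence each $n_a$ converges, and row $a$ converges if the limit of $n_a$ is positive.

(b) If all these limits are positive, the sequence converges to a Kuhn–Tucker point for the maximization of $P$ on $G$. This is so whenever every monomial involves every row.

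(c) For every such $P$ and every $\varepsilon>0$, the damped iteration

$$x_{aj}^+=(n_{aj}+\varepsilon x_{aj})/(n_a+\varepsilon)$$

converges from a positive start to a Kuhn–Tucker point.

*Proof:* Let $Z$ index the terms of $P$, and let $p(z,x)$ be the corresponding term. Then

$$\Gamma(x',x)=\sum_{a,j}n_{aj}(x)\log(x'_{aj}/x_{aj}),$$

whose maximizer is (3.15). All iterates are positive. Part (a) follows from (3.10), because each $n_{aj}$ is a linear combination of the terms.

In (b), let $x^*$ be the limit. If $\partial P/\partial x_{aj}>n_a$ at $x^*$, then $x_{aj}$ eventually grows geometrically, which is impossible. Thus $\partial P/\partial x_{aj}\le n_a$ at $x^*$. The definition of $n_a$ forces equality wherever $x^*_{aj}>0$. These are the Kuhn–Tucker conditions. If every monomial involves row $a$, then $n_a\ge P$, which is at least its positive initial value.

For (c), apply (b) to $P+\varepsilon\sum_{a,j}x_{aj}$. This polynomial differs from $P$ by a constant on $G$, and its denominators are at least $\varepsilon$. ∎

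In particular, for positive starting points, the convergence theorem of [16] holds for homogeneous polynomials of every degree.

### Example

Consider EM for a finite mixture of multivariate normal distributions, with any number of components and positive initial weights. Suppose that the covariance eigenvalues stay bounded away from zero along the run.

The updated means and covariances are weighted sample moments, so the run lies in a compact semialgebraic set on which (2.2) holds. By Theorem 3.4, all membership probabilities converge. The update formulas then show that all weights converge, as do the mean and covariance of each component whose limiting weight is positive.

We next give a point-of-attraction theorem. Theorem 3.5 of [17] requires a strict local optimum that is also an isolated fixed-point. Here neither condition is needed, although the limit may be a neighboring maximizer.

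**Theorem 3.7.** For an analytic model, let $\theta^*$ be a local maximizer of $L$ on $G$ and a fixed-point of $S$. Suppose that $S$ is u.s.c. and strictly monotonic near $\theta^*$. Then for each neighborhood $W$ of $\theta^*$ there is a neighborhood $W_0$ such that every sequence started in $W_0\cap G$ stays in $W$ and converges to a local maximizer with value $L(\theta^*)$.

*Proof:* All neighborhoods are relative to $G$. Shrink $W$ to a closed neighborhood inside an open set on which $L\le L(\theta^*)$ and the hypotheses on $S$ hold. Upper semi-continuity and compactness give an open neighborhood $W_1\subset W$ of $\theta^*$ with $S(W_1)\subset W$.

As in Corollary 3.5, $d(\theta,\theta^*)=0$ only for $\theta=\theta^*$. Hence $d(\cdot,\theta^*)\ge\delta$ outside $W_1$ for some $\delta>0$. With $C$ and $\beta$ from (3.9), choose $W_0\subset W_1$ so that

$$d(\theta,\theta^*)+C(L(\theta^*)-L(\theta))^\beta<\delta\qquad(\theta\in W_0).$$

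Let $\theta_0\in W_0$. If $\theta_k\in W_1$, then $\theta_{k+1}\in W$, so $L_{k+1}\le L(\theta^*)$. By (3.9), $d(\theta_{k+1},\theta^*)<\delta$, and therefore $\theta_{k+1}\in W_1$.

The sequence thus stays in $W$, and it converges by the proof of Corollary 3.5. Its limiting value lies both in $[L_0,L(\theta^*)]$ and in the finite set of (3.12). For $W_0$ small enough this value is $L(\theta^*)$, so the limit is a local maximizer. ∎

## 4. Relaxations of the EM Mapping

Every restriction of $S$, such as a tie-breaking rule, is covered by Theorem 3.4. We now consider two ways of allowing more steps. The first resembles the restarted algorithms mentioned at the end of [17]. Generalized EM steps alone can produce a sequence that accumulates on a circle [6], so we insert a step of $S$ from time to time.

**Theorem 4.1.** For an analytic model, let $\{\theta_k\}$ be generated by generalized EM steps. Suppose that at least one of any $N$ consecutive steps satisfies $\theta_{k+1}\in S(\theta_k)$. Then (3.9)–(3.11) hold, with $C$ depending also on $N$. If an accumulation point is a fixed-point of $S$, the sequence converges to it.

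*Proof:* Apply (3.13) and (3.14) to the distinguished step in each group of $N$. This gives (3.7). The rest follows as in Theorem 3.4 and Corollary 3.5. ∎

The second relaxation updates only some of the parameters at a time. Suppose that $G=G_1\times\dots\times G_J$, with each factor compact and subanalytic, and that

$$p(z,\theta)=\prod_{b=1}^Jp^{(b)}(z,\theta^{(b)})\quad\text{on }G,\qquad p^{(b)}\ge0. \tag{4.1}$$

A *partial step* selects a set of blocks and leaves the others unchanged. Its gain must be at least $\rho$ times the largest gain available within distance $r$ by changing only the selected blocks.

**Theorem 4.2.** Let an analytic model satisfy (4.1), and let $\{\theta_k\}$ be generated by partial steps. If each block is selected at least once in any $N$ consecutive steps, then (3.9)–(3.11) hold for suitable $C$ and $\beta$.

*Proof:* Cover each $G_b$ by finitely many patches, and use their products as patches for $G$. Choose $V$ and $\gamma$ so that (3.13) holds for this family. Write $\nabla_b$ for the gradient in the coordinates of block $b$.

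Let $\theta=\psi(x)$ and $\theta'=\psi'(x')$, where the two representations use the same patch and the same coordinates in block $b$. Put $\lambda'=L\circ\psi'$. We claim that

$$\|\nabla_b\lambda(x)-\nabla_b\lambda'(x')\|\le C\,d(\theta,\theta'). \tag{4.2}$$

By (4.1), the vector $\nabla_bp/p$ is the same at $x$ and $x'$ wherever both densities are positive. Define $w(z)$ to be this vector wherever at least one of them is positive, and zero elsewhere. By (3.6), $\nabla_bp$ vanishes wherever $p$ does, and the integrals $\int\|w\|^2p_\theta\,d\nu$ and $\int\|w\|^2p_{\theta'}\,d\nu$ are bounded by a constant. Differentiating under the integral sign, we obtain

$$\nabla_b\lambda(x)-\nabla_b\lambda'(x')=\int w\,(\sqrt{p_\theta}+\sqrt{p_{\theta'}})(\sqrt{p_\theta}-\sqrt{p_{\theta'}})\,d\nu.$$

The Cauchy–Schwarz inequality proves (4.2).

Now fix $i$, write $\theta_i=\psi(x)$, and put $D=L_{i+N}-L_i$. Given $b$, let $k\ge i$ be the first step that selects block $b$. That block is the same in $\theta_i$ and $\theta_k$, so we can write $\theta_k=\psi'(x')$ as above.

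Lemma 3.2, applied with $e$ supported in block $b$, gives $\|\nabla_b\lambda'(x')\|\le C\sqrt D$. Also $d(\theta_i,\theta_k)\le\sqrt{ND}$ by (2.5). Hence (4.2) gives $\|\nabla_b\lambda(x)\|\le C\sqrt D$.

This holds for every $b$, so (3.13) yields (3.7). We conclude as in Theorem 3.4. ∎

### Example

Let $X$ be a matrix of nonnegative integers with no zero row or column. The Kullback–Leibler algorithm of Lee and Seung [15] for the factorization $X\approx WH$ alternates the update

$$W_{ia}^+=W_{ia}\,\frac{\sum_jH_{aj}X_{ij}/(WH)_{ij}}{\sum_jH_{aj}}$$

with the corresponding update of $H$. Start from positive matrices. After one update we can write $W_{ia}H_{aj}=\sigma\,\pi_au_{ai}v_{aj}$, where $\sigma=\sum X_{ij}$ and $\pi$, $u_a$, $v_a$ are probability vectors.

The two updates are (3.15), applied to the rows $(\pi,u)$ and $(\pi,v)$ respectively, for

$$P=\prod_{i,j}\Big(\sum_a\pi_au_{ai}v_{aj}\Big)^{X_{ij}}.$$

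By Theorem 4.2 all numerators in (3.15) converge. The denominator for $\pi$ is $\sigma P$, so $\pi$ converges. The denominators for $u_a$ and $v_a$ equal the numerator for $\pi_a$. Thus either $\pi_a\to0$, or both $u_a$ and $v_a$ converge. In either case the rank-one term $(W_{ia}H_{aj})_{ij}$ converges, and therefore so does $WH$.

Two questions are not settled here. We do not prove convergence of parameters that the limiting density leaves undetermined, such as those of a mixture component whose weight tends to zero. Nor do we treat singular covariance limits in particular models such as factor analysis. The Appendix shows that the theorem does not extend to such limits in general.

## APPENDIX

*Example:* We give a normal model, with mean and covariance polynomial in the parameter, for which EM is a CUM mapping but its iterates spiral around the unit circle. Condition (2.2) fails on that circle, where the covariance degenerates.

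For $\theta\in\mathbb R^2$ put $s=\|\theta\|^2-1$, and let $\theta^\perp$ be $\theta$ rotated counterclockwise through a right angle. Define

$$a=\theta^\perp+s\theta,\qquad \Sigma(\theta)=s^{12}\big(aa^T+\theta^\perp(\theta^\perp)^T\big).$$

The parameter set is $\{0<s\le\bar s\}$, with $\bar s$ small. The matrix in parentheses has determinant $s^2\|\theta\|^4$ and trace $(2+s^2)\|\theta\|^2$. The eigenvalues of $\Sigma$ therefore lie between $cs^{14}$ and $Cs^{12}$.

Let $Y\sim N(s,1)$ be observed to equal $0$. Let the missing vector be independent of $Y$, with distribution $N(\theta,\Sigma(\theta))$. The likelihood is a constant multiple of $e^{-s^2/2}$.

Write $u=\theta'-\theta$, and use primes for quantities evaluated at $\theta'$. The EM step minimizes

$$F(\theta')=\tfrac12s'^2+\tfrac12u^T\Sigma'^{-1}u+\tfrac12\big[\operatorname{tr}(\Sigma'^{-1}\Sigma)-2-\log\det(\Sigma'^{-1}\Sigma)\big].$$

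The bracket is nonnegative and tends to infinity as $s'\to0$, so a minimizer exists. Comparison with $\theta'=\theta$ shows that every minimizer has $s'\le s$ and

$$c\,s^{-12}\|u\|^2\le s^2-s'^2\le Cs\|u\|.$$

Thus $\|u\|\le Cs^{13}$.

On this ball $\|\Sigma'-\Sigma\|=O(s^{24})$, so $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}=I+O(s^{10})$. The bracket is therefore $O(s^{20})$. Replacing $\Sigma'$ by $\Sigma$ in the quadratic term changes it by $O(s^{22})$. Linearizing $\frac12s'^2$ changes that term by $O(s^{26})$. Completing the square, we find

$$F(\theta')=\text{const}+\tfrac12(u-u_0)^T\Sigma^{-1}(u-u_0)+O(s^{20}),$$

where

$$u_0=-2s\,\Sigma\theta=-2s^{14}(1+s)\,a.$$

For small $\bar s$, the point $\theta+u_0$ is feasible and $u_0$ lies in the ball. Comparison with this point shows that every minimizer satisfies $\|u-u_0\|^2=O(s^{32})$. If $\omega$ denotes the polar angle, it follows that

$$s'=s-4s^{15}+O(s^{16}),\qquad \omega'=\omega-2s^{14}+O(s^{15}).$$

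Hence $s_k$ decreases to $0$. The increments of $\omega_k$ tend to zero and are asymptotic to $\frac12\log(s_{k+1}/s_k)$, so $\omega_k\to-\infty$. From every starting point, the set of accumulation points is the whole unit circle.

Finally, put $S(\theta)=\{\theta\}$ on the circle. Continuity of $F$ and the bound $\|u\|\le Cs^{13}$ make $S$ u.s.c. on the closed annulus, and $s'<s$ makes it strictly monotonic. Thus $S$ is a CUM mapping that behaves like the spiral in the Appendix of [17].
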